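# A Direct Proof of Convexity for Levin Tree Search with Context Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search (LTS) is guided by a policy, and the upper bound on its search time serves as a loss for learning that policy. Orseau, Hutter and Lelis proved that this LTS loss is convex when the policy is a product mixture of context predictors. Their argument passes to logarithms and relies on the convexity of log-sum-exp. We give a simpler proof: once multiplied out, the loss is a sum of exponentials of affine functions. The only inequality needed is the convexity of $x\mapsto e^x$ on the real line. The same few lines cover both categorical and exponential-family predictors. They also show that the optimal policy is unique along the training trajectories.

## 1 Introduction

We are interested in learning a search policy from problems that have already been solved. With a policy $\pi$, Levin Tree Search [Orseau et al., 2018] reaches a node $n$ of depth $d(n)$ within $1+d(n)/\pi(n)$ expansions. Orseau and Lelis [2021] therefore train the policy on the sum of $d(n)/\pi(n)$ over known solutions, called the LTS loss. The main theorem of Orseau et al. [2023] is that this loss is convex for policies built from context models. Their optimization and regret guarantees rest on it.

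The obstacle is that $1/\pi(n)$ is a product along a path, and products of convex functions need not be convex. Orseau et al. [2023] get around this with logarithms. Their shortest proof (Theorem 15) writes the loss as $\sum\exp\sum\log\sum\exp$ of linear functions, then cites the convexity of log-sum-exp and the rule for monotone convex compositions. For exponential-family predictors they use three steps: product mixing preserves the family (Lemma 16), members of the family are log-concave (log-sum-exp again), and a convex log loss gives a convex LTS loss (Theorem 9). The recent convexity argument for rerooted LTS also goes through log-sum-exp [Orseau et al., 2026, Remark 8]. These proofs are short, but each imports a multivariate inequality, usually obtained from Hölder's inequality or from a Hessian computation and Cauchy–Schwarz [Boyd and Vandenberghe, 2004, Section 3.1.5].

We show that none of these steps is needed for the LTS loss. The loss is a polynomial with nonnegative coefficients in the *odds* of the individual predictors. The odds are exponentials of affine functions, hence so is every monomial, and convexity follows term by term.

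The ingredients are classical. Closure of such sums under multiplication is the basic property of posynomials in geometric programming [Duffin et al., 1967; Boyd et al., 2007]. Closest to our argument is the identity, used in boosting, between the exponential loss and the inverse probability of the correct label sequence minus one [Altun et al., 2002]; see also Lebanon and Lafferty [2001]. There the model has one normalizer for the whole sequence, whereas a policy has one at every step. Our contribution is to notice that distributivity brings the LTS loss to the same form.

We first fix notation (Section 2) and recall context models (Section 3). We then prove the theorem and draw its consequences for optimization (Section 4), and conclude (Section 5).

## 2 Notation and Problem Definition

We mostly keep the notation of Orseau et al. [2023]. Each search problem is a rooted tree. The edges leaving a node $n$ carry distinct actions, which form a finite set $\mathcal A(n)$. The path from the root to a node $n$ of depth $d(n)$ is $n_{[0]},\dots,n_{[d(n)]}=n$, and $a(n)$ is the action on its last edge.

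A policy with parameters $\beta\in\mathbb R^k$ gives probability $\pi(n'\mid n;\beta)$ to each child $n'$ of $n$. For a finite set $\mathcal N'$ of solution nodes, the *LTS loss* is

$$
L(\mathcal N',\beta)=\sum_{n\in\mathcal N'}\frac{d(n)}{\pi(n;\beta)},
\qquad
\pi(n;\beta)=\prod_{j=0}^{d(n)-1}\pi(n_{[j+1]}\mid n_{[j]};\beta).
\tag{1}
$$

The problem is to show that (1) is convex in $\beta$ for the following policies.

## 3 Context Models

Each node $n$ has a finite set $\mathcal Q(n)$ of active contexts, which does not depend on $\beta$. Each active context $c$ has a predictor in the canonical exponential family:

$$
p_c(n,a;\beta)=\frac{\exp\big(\beta\cdot T_c(n,a)+B_c(n,a)\big)}{Z_c(n,\beta)},
\qquad a\in\mathcal A(n).
\tag{2}
$$

Here $T_c(n,a)\in\mathbb R^k$ and $B_c(n,a)\in\mathbb R$ are arbitrary, and $Z_c(n,\beta)>0$ is the normalizer. The categorical predictors of Orseau et al. [2023, Section 5] are the case where the numerator is $\exp\beta_{c,a}$. The general form is that of their Appendix E.2, where invalid actions are masked rather than left out of $\mathcal A(n)$.

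The policy is the *product mixture* of the active predictors, a product of experts in the sense of Hinton [2002]:

$$
\pi(n'\mid n;\beta)=p_\times(n,a(n');\beta),
\qquad
p_\times(n,a;\beta)=\frac{\prod_{c\in\mathcal Q(n)}p_c(n,a;\beta)}{\sum_{b\in\mathcal A(n)}\prod_{c\in\mathcal Q(n)}p_c(n,b;\beta)}.
\tag{3}
$$

**Remark 1.** During search, Orseau et al. [2023] blend (3) with the uniform distribution, which receives a weight $\varepsilon_{\rm mix}$. Their loss and their theorem have $\varepsilon_{\rm mix}=0$, as ours do. This is necessary for convexity on $\mathbb R^k$: with $\varepsilon_{\rm mix}>0$ the loss is bounded, so it is convex only if it is constant.

## 4 Convexity

**Theorem 2** (Convexity of the LTS loss; Orseau et al., 2023). *For the policy given by (2) and (3), and any finite set of nodes $\mathcal N'$, the function $\beta\mapsto L(\mathcal N',\beta)$ is convex on $\mathbb R^k$.*

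*Proof.* Fix $n\in\mathcal N'$, and write $d=d(n)$ and $a_j=a(n_{[j+1]})$. Invert (3) at each step of the path and multiply out:

$$
\frac1{\pi(n;\beta)}
=\prod_{j=0}^{d-1}\ \sum_{b\in\mathcal A(n_{[j]})}\ \prod_{c\in\mathcal Q(n_{[j]})}\frac{p_c(n_{[j]},b;\beta)}{p_c(n_{[j]},a_j;\beta)}
=\sum_{b_0,\dots,b_{d-1}}\ \prod_{j=0}^{d-1}\ \prod_{c\in\mathcal Q(n_{[j]})}\frac{p_c(n_{[j]},b_j;\beta)}{p_c(n_{[j]},a_j;\beta)},
\tag{4}
$$

where $b_j$ ranges over $\mathcal A(n_{[j]})$. In each ratio the normalizer of (2) cancels, leaving the exponential of an affine function of $\beta$. Exponents add, so each term of the last sum is $e^{h(\beta)}$ with $h$ affine, and is convex because $\exp$ is. By (1), the loss is a nonnegative combination of these terms. ∎

**Example 3.** Take a solution at depth 2, with two actions at each step. Let $x$ and $y$ be the log-odds of the wrong action at the two steps. Both are affine in $\beta$, and they may share parameters. The loss is

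$$
2(1+e^x)(1+e^y)=2+2e^x+2e^y+2e^{x+y},
$$

and each of the four terms is convex.

**Remark 4.** The sequences $(b_0,\dots,b_{d-1})$ need not be paths of the tree, since each $b_j$ is chosen at the node $n_{[j]}$ of the fixed solution path. There are exponentially many of them, but they appear only in the proof. An implementation should keep the factored form, which for categorical predictors is the formula in Section 5.1 of Orseau et al. [2023].

### 4.1 Optimization

Theorem 2 holds on all of $\mathbb R^k$, hence on any convex parameter set $\mathcal B$, including the box used by Orseau et al. [2023]. With $\mathcal N'=\{n\}$ it gives the convexity of the loss of a single round. This is the property they use to apply the regret bound of online gradient descent [Zinkevich, 2003], so that guarantee follows unchanged.

The optimal parameters need not be unique. For instance, adding the same constant to all the parameters of one categorical predictor does not change the policy. The expansion (4) shows that any such ambiguity is invisible on the training trajectories.

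**Corollary 5** (Uniqueness along the solutions). *Let $R$ be a real convex function, possibly zero, on a convex set $\mathcal B\subseteq\mathbb R^k$. If $\beta$ and $\beta'$ both minimize $L(\mathcal N',\cdot)+R$ on $\mathcal B$, then*

$$
p_\times(n_{[j]},\cdot\,;\beta)=p_\times(n_{[j]},\cdot\,;\beta')
\qquad\text{for all } n\in\mathcal N' \text{ and } 0\le j<d(n).
$$

*Proof.* The objective is the sum of $R$ and of the convex terms $d(n)e^{h}$ from (4). Suppose that $h(\beta)\ne h(\beta')$ for a term with $d(n)\ge1$. By strict convexity of $\exp$, the objective at $(\beta+\beta')/2$ would be below the minimum. Hence all terms agree at $\beta$ and $\beta'$.

Now take $b\in\mathcal A(n_{[j]})$. The term of (4) with $b_j=b$, and $b_i=a_i$ for $i\neq j$, equals $p_\times(n_{[j]},b;\beta)/p_\times(n_{[j]},a_j;\beta)$. These ratios determine the distribution at $n_{[j]}$. ∎

## 5 Conclusion

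The LTS loss of a context model is a sum of exponentials of affine functions, so its convexity needs only distributivity and the convexity of the scalar exponential. The proof works because the loss is a polynomial with nonnegative coefficients in the inverse action probabilities, and it applies to any other loss of that form. It does not directly cover losses with fractional powers of these probabilities, such as that of Orseau et al. [2026], for which log-sum-exp remains the natural tool.

## Appendix A: Log-Concave Factors

Orseau et al. [2023] state their transfer result for arbitrary log-concave factors (Theorem 9), and also show that the logarithm of the resulting loss is convex (Theorem 14). Our proof of Theorem 2 uses neither. For completeness we derive both from the convexity of the scalar exponential. The normalization below is the one from the textbook proof of Hölder's inequality, and we claim no novelty for it.

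**Proposition 6.** *Let $f_{i,t}:\mathbb R^k\to(0,\infty)$ be a nonempty finite family of functions with each $-\log f_{i,t}$ convex. Then $F=\sum_i 1/\prod_t f_{i,t}$ and $\log F$ are convex.*

*Proof.* The functions $g_i=-\sum_t\log f_{i,t}$ are convex, and $F=\sum_i e^{g_i}$. Let $z=\lambda x+\mu y$ with $\lambda,\mu\ge0$ and $\lambda+\mu=1$. The convexity of $\exp$ gives $u^\lambda v^\mu\le\lambda u+\mu v$ for $u,v>0$. Using the convexity of $g_i$ and then this inequality,

$$
\frac{e^{g_i(z)}}{F(x)^\lambda F(y)^\mu}
\le\left(\frac{e^{g_i(x)}}{F(x)}\right)^{\lambda}\left(\frac{e^{g_i(y)}}{F(y)}\right)^{\mu}
\le\lambda\frac{e^{g_i(x)}}{F(x)}+\mu\frac{e^{g_i(y)}}{F(y)}.
$$

The right-hand sides sum to 1 over $i$. Therefore $F(z)\le F(x)^\lambda F(y)^\mu\le\lambda F(x)+\mu F(y)$, which gives both claims. ∎
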